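\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\large\bfseries A SHORT PROOF OF CONTROLLABILITY AT FINITELY MANY POINTS
FOR THE CAHN--HILLIARD SYSTEM WITH A NONLINEARITY OF LINEAR GROWTH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Dharmatti and Greeshma states that the two-dimensional Cahn--Hilliard system,
with a nonlinearity of at most linear growth, can be steered arbitrarily close to prescribed
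values at $k$ points by a control supported in any non-empty open set. We give a short,
self-contained proof under the same assumptions. It produces a weak solution that takes the
prescribed values exactly, with a smooth control from a fixed finite-dimensional space. The
proof uses a right inverse of a matrix, Schauder's theorem, and a unique continuation property
that we derive from one commutator identity. For the linear system with Dirac controls, we show
that controllability can fail when the control points are prescribed, and that it holds for $k$
control points in generic position.
\end{abstract}

{\small\noindent\textbf{Mathematics Subject Classification (2020):} 93B05, 93C20, 35K58, 35B60

\noindent\textbf{Keywords:} Cahn--Hilliard equation, pointwise targets, unique continuation,
Schauder's fixed point theorem\par}

\setcounter{section}{1}
\section*{Introduction}

Fix a smooth, bounded, connected open set $\Omega\subset\R^2$, a non-empty open set
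$O\subset\Omega$ and a time $T>0$. Write $Q=\Omega\times(0,T)$ and $q=O\times(0,T)$. This paper
concerns the controlled Cahn--Hilliard system
\begin{align}
 \varphi'+\Delta^2\varphi-\Delta F'(\varphi)&=U\chi_q &&\text{in } Q,\label{ch1}\\
 \frac{\partial\varphi}{\partial\mathbf n}=\frac{\partial\Delta\varphi}{\partial\mathbf n}&=0
   &&\text{on }\partial\Omega\times(0,T),\label{ch2}\\
 \varphi(0)&=\varphi_0 &&\text{in }\Omega.\label{ch3}
\end{align}
The potential $F$ is subject to assumption [A1] of Section~\ref{sec2}. In particular $F'$ grows
at most linearly, which excludes the quartic double well.

Let $x_1,\dots,x_k\in\Omega$ be distinct. The main theorem of Dharmatti and Greeshma
\cite[Theorem~2.11]{DG} provides, for every $\varphi_0\in H^2(\Omega)$, $\omega\in\R^k$ and
$\epsilon>0$, a control $U\in L^2(q)$ and a corresponding solution with
\begin{equation}\label{approx}
 \sum_{i=1}^k\big(\varphi(x_i,T)-\omega_i\big)^2\le\epsilon .
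\end{equation}
Our purpose is to prove this more simply. The argument also allows $\epsilon=0$ and
$\varphi_0\in L^2(\Omega)$, and it gives $U\in C_c^\infty(q)$.

The proof in \cite{DG} follows the method of Fabre, Puel and Zuazua \cite{FPZ}, which D\'iaz and
Ramos \cite{DR} had applied to equations of Cahn--Hilliard type with targets in $L^2(\Omega)$. One
solves the adjoint system with Dirac data and proves $H^4$ estimates for it. The unique
continuation theorem of Saut and Scheurer \cite{SS} then makes a non-smooth dual functional
coercive. The control is read off from the subdifferential at the minimiser, and Kakutani's
theorem handles the nonlinearity. We keep the linearisation $F'(s)=g(s)s$ of these papers, and
their reduction of the linear problem to unique continuation. The simplifications are the
following.

\begin{itemize}
\item \emph{Nothing is minimised.} The frozen coefficients range over a weak-$*$ compact set, so
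finitely many controls serve for all of them. The control is then given by a matrix formula, and
the fixed point map is single valued.
\item \emph{No well-posedness theory for the adjoint system is needed.} The Riesz representation
theorem supplies the adjoint state and its Laplacian, and we use the adjoint equation only in the
interior. This works for coefficients that are merely bounded, as the frozen coefficients are.
\item \emph{Unique continuation is proved, in about a page.} After a Fourier transform in time,
the operator splits into two factors $\Delta\pm\mu$. With a quadratic weight, each factor is
estimated by an exact commutator identity.
\end{itemize}
No result on controllability or unique continuation is quoted. We use only textbook facts, such as
elliptic regularity for the Laplacian, Agmon's inequality and Schauder's theorem.

Several of the ideas have earlier sources. Combining a Gram matrix with Schauder's theorem is
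classical for ordinary differential equations \cite{DK}. Zuazua \cite{Z97,Z99} showed that
finitely many constraints on the final state of a semilinear heat equation can be met exactly.
Unique continuation for fourth-order parabolic equations is not new: besides \cite{SS}, see the
global Carleman estimate of Guerrero and Kassab \cite{GK} and its use in \cite{IY}. Our short
derivation borrows commutator identities for quadratic weights from Tr\`eves \cite{Tr}, and the
standard scheme of Carleman's method from \cite[Chapter~VIII]{Ho}. A factorisation into
second-order operators is used for the bi-Laplacian by Le Rousseau and Robbiano \cite{LR}, and our
cut-off in time imitates the weights of Fursikov and Imanuvilov \cite{FI}.

Section~\ref{sec2} contains the proof of the main result, Theorem~\ref{main}, first for the linear
system and then for the nonlinear one. Section~\ref{sec3} is a supplement on the second result of
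\cite{DG}, which concerns Dirac controls for the linear system. That result is false for
arbitrarily prescribed control points. We give a counterexample and prove a version for $k$
generic control points.

\medskip
\noindent\textbf{Preliminaries:} We write $H=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product
$(\cdot,\cdot)$, and $H_N^2=\{v\in H^2(\Omega):\partial v/\partial\mathbf n=0\}$. On $H^2_N$ the
$H^2$ norm is equivalent to $\|v\|+\|\Delta v\|$. Let $(e_n)$ be an orthonormal basis of Neumann
eigenfunctions, $-\Delta e_n=\lambda_ne_n$. Define the semigroup $S$ and the operators $B$, $K$ by
\[
 S(t)e_n=e^{-\lambda_n^2t}e_n,\qquad BG(t)=\int_0^tS(t-s)G(s)\,ds,\qquad KG=\Delta BG .
\]
The Cauchy--Schwarz inequality gives $(1+\lambda_n)^2(BG(t),e_n)^2\le C\int_0^T(G,e_n)^2\,ds$.
Summing over $n$, we see that
\begin{equation}\label{BK}
 B:L^2(Q)\to C([0,T];H_N^2)\subset C(\bar Q)\quad\text{and}\quad K:L^2(Q)\to C([0,T];H)
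 \quad\text{are bounded.}
\end{equation}
Also $\|\Delta^jS(t)v\|\le t^{-j/2}\|v\|$ for $j=0,1,2$. Agmon's inequality
$\|v\|_\infty^2\le C\|v\|\,\|v\|_{H^2}$ therefore gives
\begin{equation}\label{smooth}
 \|S(t)v\|_{C(\bar\Omega)}\le Ct^{-1/4}\|v\|,\qquad
 \|\Delta S(t)v\|_{C(\bar\Omega)}\le Ct^{-3/4}\|v\|\qquad(0<t\le T).
\end{equation}
Now $t^{-3/4}\in L^{5/4}(0,T)$, and the convolution of an $L^{5/4}$ function with an $L^5$
function is bounded and continuous. Hence
\begin{equation}\label{KX}
 K:X\to C(\bar Q)\ \text{ is bounded, where } X:=L^5(0,T;H).
\end{equation}
We call $h$ \emph{admissible} if $h\in C([0,T];H)$ and $h(T)\in C(\bar\Omega)$, and then put
\[
 Eh=\big(h(x_1,T),\dots,h(x_k,T)\big)\in\R^k .
\]
For instance, $Sv:=S(\cdot)v$ is admissible for every $v\in H$, and so is every element of
$C(\bar Q)$.

\section{Controllability with a distributed control}\label{sec2}

\textbf{Problem statement:} Given $\varphi_0\in H$ and $\omega\in\R^k$, we look for a control $U$,
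extended by zero outside $q$, and a solution of \eqref{ch1}--\eqref{ch3} with $E\varphi=\omega$.
The assumption on the potential is that of \cite{DG}.
\begin{itemize}
\item[\textbf{[A1]}] $F\in C^1(\R)$, $F'(0)=0$, $F''(0)$ exists, and $|F'(s)|\le C_1|s|+C_2$ for all
$s\in\R$.
\end{itemize}
(In \cite{DG} the growth bound is printed without the modulus on the left, but it is used in this
two-sided form.) Equivalently, $F'(s)=g(s)s$ with $g$ continuous and bounded. We set $L=\sup|g|$.

A \emph{solution} of \eqref{ch1}--\eqref{ch3} is a function $\varphi\in C([0,T];H)$ such that
\begin{equation}\label{mild}
 \varphi=S\varphi_0+BU+KF'(\varphi).
\end{equation}
Expansion in the basis $(e_n)$ shows that this is the usual weak formulation:
$\varphi\in L^2(0,T;H_N^2)$, $\varphi(0)=\varphi_0$, and
$\frac{d}{dt}(\varphi,v)+(\Delta\varphi-F'(\varphi),\Delta v)=(U,v)$ for all $v\in H_N^2$. Every
solution is admissible, by \eqref{BK} and \eqref{KX}. Uniqueness and strong solutions are discussed
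in Remark~\ref{unique}.

\subsection{The linear problem}

Let $\A=\{a\in L^\infty(Q):\|a\|_\infty\le L\}$, with the weak-$*$ topology. This is a compact
metrisable space. For $a\in\A$, replacing $F'(\varphi)$ by $a\psi$ in \eqref{mild} leads to an
equation of the form
\begin{equation}\label{lin}
 \psi=h+K(a\psi).
\end{equation}

\begin{lemma}\label{res}
For $a\in\A$ and $h\in X$, equation \eqref{lin} has a unique solution $\psi=R_ah\in X$, and
\begin{equation}\label{Rbound}
 \|R_ah-h\|_{C(\bar Q)}\le C\|h\|_X
\end{equation}
with $C$ independent of $a$. If $h$ is admissible, then so is $R_ah$, and
$a\mapsto(R_ah,ER_ah)$ is continuous from $\A$ to $X\times\R^k$.
\end{lemma}

\begin{proof}
By \eqref{smooth} and Young's inequality,
\[
 \|e^{-\gamma t}K(a\psi)\|_X\le CL\Big(\int_0^\infty e^{-\gamma s}s^{-3/4}\,ds\Big)
 \|e^{-\gamma t}\psi\|_X\le\tfrac12\|e^{-\gamma t}\psi\|_X
\]
for a large $\gamma$ independent of $a$. So the linear operators $R_a$ exist and are uniformly
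bounded on $X$, and \eqref{Rbound} follows from \eqref{KX}.

Let $a_n\to a$ in $\A$ and put $d_n=R_{a_n}h-R_ah$. Then
\[
 d_n=f_n+K(a_nd_n),\qquad f_n:=K\big((a_n-a)R_ah\big).
\]
Since $(a_n-a)R_ah\rightharpoonup0$ in $X$, we have $f_n\rightharpoonup0$ in $C(\bar Q)$. Thus
$f_n\to0$ boundedly and pointwise, and hence in $X$. It follows that $d_n=R_{a_n}f_n\to0$ in $X$.
By \eqref{KX}, also $Ed_n=Ef_n+EK(a_nd_n)\to0$.
\end{proof}

\subsubsection{The adjoint problem}

Put $P=-\partial_t+\Delta^2$, so that the adjoint equation reads $P\xi=a\Delta\xi$. Write
$x=(s_1,s_2)$ for points of the plane, and define
\[
 D=\{|x|<\tfrac18\},\qquad p(x)=2s_1+4s_1^2-\tfrac12s_2^2,\qquad
 \|v\|_\tau=\|e^{\tau p}v\|_{L^2(D\times\R)} .
\]

\begin{lemma}\label{carl}
Let $\tau\ge22$. If $v$ has compact support in $D\times\R$ and $v,\Delta v,Pv\in L^2$, then
\begin{equation}\label{carleman}
 \tau^3\|v\|_\tau+\tau^{3/2}\|\Delta v\|_\tau\le2\|Pv\|_\tau .
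\end{equation}
\end{lemma}

\begin{proof}
In this proof $\|\cdot\|$ and $(\cdot,\cdot)$ refer to the complex space $L^2(D)$. We first show
that
\begin{equation}\label{ell}
 \tau^{3/2}\|e^{\tau p}u\|\le\|e^{\tau p}(\Delta-\mu)u\|
 \qquad\text{for } u\in C_c^\infty(D),\ \mu\in\mathbb C,\ |\re\mu|\le|\im\mu| .
\end{equation}
Put $z=e^{\tau p}u$, $b=\tau\nabla p$ and $Y_j=\partial_j-b_j$, with formal adjoint
$Y_j^*=-\partial_j-b_j$. Then $e^{\tau p}(\Delta-\mu)u=Mz$, where $M=Y_1^2+Y_2^2-\mu$. Operators
with different indices commute, and $[Y_j^*,Y_j]=2\partial_jb_j$ is a constant. Therefore
\[
 [M^*,M]=\sum_j[Y_j^{*2},Y_j^2]=\sum_j4(\partial_jb_j)(Y_j^*Y_j+Y_jY_j^*)
 =\sum_j8(\partial_jb_j)(b_j^2-\partial_j^2).
\]
Since $\partial_1b_1=8\tau$ and $\partial_2b_2=-\tau$, this gives
\begin{equation}\label{comm}
 \|Mz\|^2\ge\|Mz\|^2-\|M^*z\|^2\ge8\tau\big(8\|b_1z\|^2-\|b_2z\|^2-\|\nabla z\|^2\big).
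\end{equation}
To bound $\nabla z$, take the imaginary and real parts of
\[
 (Mz,z)=\|bz\|^2-\|\nabla z\|^2-2i\im(\nabla z,bz)-\mu\|z\|^2 .
\]
They yield
\[
 |\im\mu|\,\|z\|^2\le\tfrac12\|\nabla z\|^2+2\|bz\|^2+\|Mz\|\|z\|,\qquad
 \|\nabla z\|^2\le\|bz\|^2+|\re\mu|\,\|z\|^2+\|Mz\|\|z\| ,
\]
and so $\|\nabla z\|^2\le6\|bz\|^2+4\|Mz\|\|z\|$. Insert this in \eqref{comm}, and note that
$b_1\ge\tau$ and $|b_2|\le\tau/8$ on $D$. We obtain
\[
 \|Mz\|^2\ge8\tau\big(2\|b_1z\|^2-7\|b_2z\|^2\big)-32\tau\|Mz\|\|z\|
 \ge(8\tau^3-64\tau^2)\|z\|^2-4\|Mz\|^2 .
\]
As $8\tau^3-64\tau^2\ge5\tau^3$, this proves \eqref{ell}.

By mollification it suffices to prove \eqref{carleman} for $v\in C_c^\infty(D\times\R)$. The Fourier
transform in $t$, with dual variable $\sigma$, turns $P$ into $(\Delta-\mu)(\Delta+\mu)$, where
$\mu^2=i\sigma$. Here $|\re\mu|=|\im\mu|$, so \eqref{ell} applies to both factors. For either sign,
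\[
 \tau^3\|e^{\tau p}\hat v\|\le\tau^{3/2}\|e^{\tau p}(\Delta\pm\mu)\hat v\|
 \le\|e^{\tau p}\widehat{Pv}\| .
\]
Since $2\Delta=(\Delta+\mu)+(\Delta-\mu)$, the right-hand side also bounds
$\tau^{3/2}\|e^{\tau p}\Delta\hat v\|$. Plancherel's theorem gives \eqref{carleman}.
\end{proof}

\begin{theorem}[Unique continuation]\label{ucp}
Let $a\in L^\infty(Q)$. Suppose that $\xi,\Delta\xi\in L^2_{\rm loc}(Q)$ and that $P\xi=a\Delta\xi$
in the sense of distributions in $Q$. If $\xi=0$ in $q$, then $\xi=0$ in $Q$.
\end{theorem}

\begin{proof}
By interior regularity for $\Delta$, the spatial derivatives of $\xi$ up to order two lie in
$L^2_{\rm loc}(Q)$. Hence $P(\theta\xi)\in L^2(\R;H^{-1}(\R^2))$ for $\theta\in C_c^\infty(Q)$. The
symbol of $P$ dominates that of $\Delta^2$ in modulus, so $\theta\xi\in L^2(\R;H^3(\R^2))$. Thus the
spatial derivatives of order three lie in $L^2_{\rm loc}(Q)$ too.

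Fix $I=(t_0,t_1)$ with $0<t_0<t_1<T$. Let $Z\supset O$ be the largest open subset of $\Omega$ such
that $\xi=0$ in $Z\times I$, and suppose that $Z\ne\Omega$. Since $\Omega$ is connected, some open
disc contained in $Z$ has a point of $\Omega\setminus Z$ on its boundary. Rigid motions and the
dilations $(x,t)\mapsto(\lambda x,\lambda^4t)$ preserve the form of the equation. So we may assume
that this point is $0$ and that the disc is $\{|x|^2<8s_1\}$. On $D$ we have
$0<2+\frac92s_1<3$, and therefore
\begin{equation}\label{geom}
 p(x)=s_1\big(2+\tfrac92s_1\big)-\tfrac12|x|^2\le-\tfrac18|x|^2\qquad\text{for }x\in D\setminus Z .
\end{equation}

Choose $\zeta\in C_c^\infty(D\cap\Omega)$ equal to $1$ on a disc $\{|x|<\rho\}$, and put
$\delta=\rho^2/8<1$. Let $\eta=e^{-\beta}$ on $I$ and $\eta=0$ elsewhere, where
$\beta(t)=(t-t_0)^{-1}+(t_1-t)^{-1}$. Separating the cases $\beta\le\tau$ and $\beta>\tau$, we find
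\begin{equation}\label{eta}
 |\eta'|\le\beta^2e^{-\beta}\le\tau^2\eta+\tau^2e^{-\tau}\qquad\text{on } I,\text{ for }\tau\ge2 .
\end{equation}
The function $v=\eta\zeta\xi$ satisfies
\[
 Pv=a\Delta v-\eta'\zeta\xi+f,\qquad f:=\eta\big([\Delta^2,\zeta]-a[\Delta,\zeta]\big)\xi\in L^2 .
\]
Here $f$ vanishes when $x\in Z$ or $|x|<\rho$, so $\|f\|_\tau\le Ce^{-\delta\tau}$ by \eqref{geom}.
By \eqref{eta} and \eqref{geom}, also
$\|\eta'\zeta\xi\|_\tau\le\tau^2\|v\|_\tau+C\tau^2e^{-\tau}$. Lemma~\ref{carl} now gives
\[
 \tau^3\|v\|_\tau+\tau^{3/2}\|\Delta v\|_\tau
 \le2\tau^2\|v\|_\tau+2\|a\|_\infty\|\Delta v\|_\tau+Ce^{-\delta\tau},
\]
with $C$ independent of $\tau$. For large $\tau$ the first two terms on the right are absorbed, and
we get $\|e^{\tau(p+\delta)}v\|_{L^2}\le C$. Letting $\tau\to\infty$ shows that $v=0$ where
$p>-\delta$. As $p(0)=0$, this means $0\in Z$, a contradiction. Hence $Z=\Omega$ for every $I$.
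\end{proof}

Duality now gives the controllability of the linear system.

\begin{theorem}\label{linear}
For every $a\in\A$, the linear map $U\mapsto ER_aBU$ sends $C_c^\infty(q)$ onto $\R^k$.
\end{theorem}

\begin{proof}
Let $c\in\R^k$ be orthogonal to the range, and put $\ell(h)=c\cdot ER_ah$ for admissible $h$. By
\eqref{Rbound}, $|\ell(h)|\le C(|Eh|+\|h\|_X)$. Using \eqref{BK}, \eqref{smooth} and
$(T-t)^{-5/12}\in L^2(0,T)$, we deduce that $|\ell(BG)|\le C\|G\|_{L^2(Q)}$ and
\[
 |\ell(KG)|\le C\int_0^T(T-t)^{-3/4}\|G(t)\|\,dt+C\|G\|_{L^2(Q)}
 \le C\|(T-t)^{-1/3}G\|_{L^2(Q)}
\]
for $G\in L^\infty(Q)$. The Riesz representation theorem provides functions $\xi$ and $w$, with
$\xi\in L^2(Q)$ and $(T-t)^{1/3}w\in L^2(Q)$, such that
\[
 \ell(BG)=\int_Q\xi G,\qquad \ell(KG)=\int_QwG\qquad\text{for all }G\in L^\infty(Q).
\]
By the choice of $c$, we have $\xi=0$ in $q$.

Let $\theta\in C_c^\infty(\Omega\times(0,T])$. Then $B\Delta\theta=K\theta$, which shows that
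$w=\Delta\xi$. Moreover $B(\theta'+\Delta^2\theta)=\theta$, so $\theta$ solves \eqref{lin} with
$h=B(\theta'+\Delta^2\theta)-K(a\theta)$. Consequently
\begin{equation}\label{dual}
 \sum_{i=1}^kc_i\,\theta(x_i,T)=\ell(h)=\int_Q\big(\xi\,(\theta'+\Delta^2\theta)-aw\theta\big).
\end{equation}
For $\theta\in C_c^\infty(Q)$ this says that $P\xi=a\Delta\xi$. Theorem~\ref{ucp} gives $\xi=0$, and
hence $w=0$. So the left-hand side of \eqref{dual} vanishes for every $\theta$. Since the $x_i$ are
distinct, $c=0$.
\end{proof}

\subsection{The nonlinear problem}

We use Schauder's theorem in the following form: a continuous map of a Banach space into a compact
subset of that space has a fixed point.

\begin{theorem}\label{main}
Assume \textup{[A1]}. There is a finite-dimensional space $\mathcal U\subset C_c^\infty(q)$,
depending only on $\Omega$, $O$, $T$, $L$ and $x_1,\dots,x_k$, with the following property. For all
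$\varphi_0\in L^2(\Omega)$ and $\omega\in\R^k$ there are a control $U\in\mathcal U$ and a solution
$\varphi$ of \eqref{ch1}--\eqref{ch3} such that
\[
 \varphi(x_i,T)=\omega_i,\qquad i=1,\dots,k .
\]
In particular, \eqref{approx} holds for every $\epsilon>0$.
\end{theorem}

\begin{proof}
For each $a\in\A$, Theorem~\ref{linear} gives $k$ controls whose images under $ER_aB$ form a basis
of $\R^k$. By Lemma~\ref{res}, the same controls have this property in a neighbourhood of $a$.
Since $\A$ is compact, there are $U_1,\dots,U_N\in C_c^\infty(q)$ such that the $k\times N$ matrix
$W_a$ with columns $ER_aBU_j$ has rank $k$ for every $a\in\A$. Let $\mathcal U$ be their span, and
define
\[
 u(a)=W_a^{\top}\big(W_aW_a^{\top}\big)^{-1}\big(\omega-ER_aS\varphi_0\big)\in\R^N,\qquad
 \psi_a=R_aS\varphi_0+\sum_{j=1}^Nu_j(a)\,R_aBU_j .
\]
Then $E\psi_a=\omega$. By Lemma~\ref{res} the map $a\mapsto\psi_a$ is continuous from $\A$ to $X$,
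so its range is compact.

The map $z\mapsto g(z)$ is continuous from $X$ to $\A$, by dominated convergence along almost
everywhere convergent subsequences. Hence $z\mapsto\psi_{g(z)}$ has a fixed point $\varphi\in X$.
This function is admissible and $E\varphi=\omega$. Since $g(\varphi)\varphi=F'(\varphi)$, it
satisfies \eqref{mild} with $U=\sum_ju_j(g(\varphi))\,U_j$.
\end{proof}

\begin{remark}\label{unique}
Under [A1] alone $F'$ is only continuous, and we assert the existence of a controlled solution.
This is also what the fixed point argument of \cite{DG} yields. For smoother potentials the
solution is the familiar one.

Indeed, let $\varphi_0\in H^2(\Omega)$. Then $S\varphi_0$ is bounded in
$H^{5/4}(\Omega)\subset C(\bar\Omega)$, because this space is the domain of $(1-\Delta)^{5/8}$ for
the Neumann Laplacian. So every solution is bounded. If $F'$ is locally Lipschitz, the difference
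$d$ of two solutions with the same data satisfies $d=K(ad)$ for some bounded $a$, and
Lemma~\ref{res} (with a larger $L$) gives $d=0$. If $F\in C^3(\R)$ and $\varphi_0\in H_N^2$, then
$F'(\varphi)\in L^2(0,T;H_N^2)$, by the inequality
$\|\nabla v\|_{L^4}^2\le C\|v\|_\infty\|v\|_{H^2}$. In that case
$\varphi=S\varphi_0+B(U+\Delta F'(\varphi))$ lies in $L^2(0,T;H^4(\Omega))\cap H^1(0,T;H)$ and is a
strong solution.
\end{remark}

\section{Controllability with a pointwise control}\label{sec3}

\textbf{Problem statement:} Let $a\in L^\infty(Q)$, $\psi_0\in H$ and $y_1,\dots,y_m\in\Omega$, and
take $L=\|a\|_\infty$. We ask which values $E\psi$ can be reached by the system
\begin{equation}\label{point}
 \psi'+\Delta^2\psi-\Delta(a\psi)=\sum_{j=1}^mU_j(t)\,\delta_{y_j},\qquad\psi(0)=\psi_0,
\end{equation}
with the boundary conditions \eqref{ch2}. The controls $U_j$ lie in $L^r(0,T)$ with $r>2$, which
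covers all the exponents allowed in \cite[Theorem~3.5]{DG}.

\subsection{Well-posedness}

The kernel $\Gamma(t,x,y)=\sum_ne^{-\lambda_n^2t}e_n(x)e_n(y)$ of $S(t)$ is continuous for $t>0$. By
\eqref{smooth} it satisfies $|\Gamma|\le\|S(t/2)\|_{H\to C(\bar\Omega)}^2\le Ct^{-1/2}$. Hence the
function
\[
 h_{y,u}(x,t)=\int_0^t\Gamma(t-s,x,y)\,u(s)\,ds
\]
belongs to $C(\bar Q)$ and depends continuously on $(y,u)\in\Omega\times L^r(0,T)$. As in
Section~\ref{sec2}, we understand \eqref{point} as equation \eqref{lin} with
$h=S\psi_0+\sum_jh_{y_j,U_j}$. Its unique solution $\psi=R_ah$ is admissible.

\subsection{The controllability problem}

Theorem~3.5 of \cite{DG} asserts that \eqref{point} is approximately controllable at the points
$x_i$, for given disjoint sets $\{y_j\}$ and $\{x_i\}$. A symmetry can prevent this.

\begin{prop}
Let $\Omega$ be the unit disc, $a=0$, $\psi_0=0$, $x_1=(0,\frac12)$, $x_2=(0,-\frac12)$ and
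$\omega=(1,-1)$. If all the $y_j$ lie on the horizontal axis, then $|E\psi-\omega|^2\ge2$ for every
choice of controls.
\end{prop}

\begin{proof}
Reflection in the horizontal axis commutes with $S(t)$, fixes each $y_j$ and exchanges $x_1$ with
$x_2$. So $\Gamma(t,x_1,y_j)=\Gamma(t,x_2,y_j)$, and $\psi(x_1,T)$, $\psi(x_2,T)$ have a common value
$\alpha$. Finally, $(\alpha-1)^2+(\alpha+1)^2\ge2$.
\end{proof}

The transposition solution used in \cite{DG} is unique, so it has the same symmetry. Some
condition on the control points is therefore necessary. The following one is sufficient.

\begin{theorem}
Let $a\in L^\infty(Q)$ and $m=k$. There is a dense open set of tuples
$(y_1,\dots,y_k)\in\Omega^k$, depending on $a$ and the $x_i$, for which the following holds. For all
$\psi_0\in H$ and $\omega\in\R^k$ there are $U_1,\dots,U_k\in C_c^\infty(0,T)$ such that the solution
of \eqref{point} satisfies $E\psi=\omega$.
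\end{theorem}

\begin{proof}
Put $V(y,u)=ER_ah_{y,u}\in\R^k$. Let $\mathcal G$ be the set of tuples for which
$V(y_1,u_1),\dots,V(y_k,u_k)$ form a basis for some $u_j\in C_c^\infty(0,T)$. For such a tuple,
suitable multiples of the $u_j$ reach any target. The set $\mathcal G$ is open because $V$ is
continuous.

For any non-empty open $O\subset\Omega$ and any $U\in C_c^\infty(O\times(0,T))$ we have
\[
 ER_aBU=\int_OV\big(y,U(y,\cdot)\big)\,dy .
\]
By Theorem~\ref{linear}, the vectors $V(y,u)$ with $y\in O$ and $u\in C_c^\infty(0,T)$ therefore span
$\R^k$. Given non-empty open sets $O_1,\dots,O_k\subset\Omega$, we can thus choose $y_j\in O_j$ and
$u_j$ successively so that $V(y_j,u_j)$ lies outside the span of the earlier vectors. Hence
$\mathcal G$ is dense.
\end{proof}

\end{document}
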